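# On duality in integer linear fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear fractional program has a dual of the same kind, whose coefficients are given by fixed formulas in the data. It is shown that this fails once the variables must be integers. A family of integer programs in two variables has no exact dual among the mixed-integer linear fractional programs obtainable from the data by a bounded number of arithmetic operations, comparisons and roundings, however large the bound. If rounding is not used to form the coefficients, inequalities in three integer unknowns have no mixed-integer linear theorem of the alternative of this kind either. The problem of the greatest common divisor has a fractional dual, but no such dual with a linear objective. No complexity hypothesis is needed.

**Keywords.** Linear fractional programming; integer programming; duality; theorem of the alternative.

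## 1. Introduction

Seshan [18], extending the work of Sharma and Swarup [19], associated with a linear fractional program a second linear fractional program and proved the weak, direct and converse duality theorems for the pair. Chadha [5] had obtained a linear dual, which is the dual of the Charnes and Cooper transform [6]. In all these duals the size depends only on the dimensions of the primal, and the coefficients are fixed polynomials in its data. Seshan's dual has a further property: for integer data and a totally unimodular matrix, it stays exact when the variables of both programs are required to be integers (Remark 1). One may therefore ask whether some larger dual of this kind serves for all integer linear fractional programs of given dimensions.

The known exact duals of integer programs have a different form. In the superadditive dual (see Wolsey [20], and Patnaik et al [15] for recent infeasibility certificates) the unknown is a function. Lasserre's discrete Farkas lemma [10] is linear, but its size grows with the magnitude of the data. Cook, Coullard and Turán [8] proved that integer infeasibility has cutting plane proofs whose length is bounded in terms of the dimension. There the cuts and their multipliers are both unknown, so the conditions are bilinear. Andersen, Louveaux and Weismantel [1] and Baes, Oertel and Weismantel [2] use lattice-free polyhedra as certificates. The hypothesis NP ≠ coNP does not decide our question, since integer programming in fixed dimension takes polynomial time by Lenstra's theorem [11].

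This paper answers the question in the negative. Theorem 1 excludes, already for two primal variables, every mixed-integer linear fractional dual formed by boundedly many arithmetic operations, comparisons and roundings. Theorem 2 shows that, when the coefficients are formed without rounding, Farkas' lemma for real inequalities and Kronecker's theorem for integer equations have no common extension of bounded size. Theorem 3 shows that fractional duals are strictly more powerful than linear ones for integer programs.

The closest earlier lower bounds are the following. Mansour, Schieber and Tiwari [12] proved that boundedly many arithmetic operations, comparisons and roundings cannot compute the greatest common divisor, and gave a rate of growth. Theorem 3 gives no rate, but it allows the computation to end by maximising over an arbitrary mixed-integer linear program. Bogart, Goodrick, Nguyen and Woods [4] proved, assuming P ≠ NP, that Presburger arithmetic with two multiplicative parameters has no quantifier elimination by polynomial-time predicates. With one parameter, Mansutti and Starchak [13] proved elimination using integer division. Theorem 2 gives, unconditionally, a purely universal statement about two parameters which has no existential equivalent.

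The proofs use the quasi-polynomial selection theorem of Bogart, Goodrick and Woods [3] and the splitting theorem for vector bundles on the projective line. Comparing coefficients of powers of a large parameter is related to the method of Chen, Li and Sam [7]. Choosing inputs on which roundings become rational functions is an idea of [12]. The main new step is Lemma 2. It says that a suitably bounded integer solution at a fraction with large denominator persists at certain neighbouring fractions.

## 2. Dual of an integer linear fractional program

Consider the following problem with integer data and a nonempty bounded feasible set on which the denominator is positive:

$$\text{(P1)}\qquad \text{Maximise } f(x)=\frac{c^tx+c_0}{d^tx+d_0}\quad\text{subject to } Ax\le b,\ x\ge 0,\ x\in\mathbb Z^n .$$

A *rule* is a finite flow chart without loops which takes the data as input. Each step does one of the following:

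- it adds, subtracts, multiplies or divides (never by zero) data, rational constants or earlier results;
- it takes the integer part of an earlier result, which we call rounding;
- it branches on the sign of an earlier result.

At each exit, the rule uses its results as the coefficients of a problem

$$\text{(D1)}\qquad \text{Minimise } g(y)\quad\text{subject to } By\le e,\ \text{specified components of } y \text{ integer}.$$

Here $g$ is a ratio of two affine functions, and its denominator must be positive at every feasible solution. Each exit has its own size and its own set of integer components.

The rule is a *dual* for a family of problems (P1) if, for every member of the family, (D1) has an optimal solution and the two optimal values agree. In other words, the weak and direct duality theorems hold. There is no limit on the size of the rule, and $g$ need not resemble $f$. In each fixed dimension the duals of [5], [18] and [19] are given by rules.

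We need three lemmas. If $\Sigma$ is a system of linear inequalities in $N$ unknowns with coefficients in $\mathbb Q[X]$, an *eventual solution* is a vector $y\in\mathbb Q[X]^N$ which satisfies $\Sigma$ for all large real $X$. Constant terms are counted among the coefficients.

**Lemma 1 (Polynomial solutions)**

Let $\Sigma$ be a finite system of weak and strict linear inequalities in $N$ unknowns, with coefficients in $\mathbb Q[X]$ of degree at most $\Delta$. Let $\xi\in\mathbb Q$.

(i) If $y$ is an eventual solution and $y(\xi)\in\mathbb Z^N$, then $y(\xi+k!)$ is an integer solution at $X=\xi+k!$ for all large $k$.

(ii) If $\Sigma$ has an integer solution at $X=\xi+k!$ for infinitely many $k$, then it has an eventual solution of degree at most $(N+1)\Delta$ with $y(\xi)\in\mathbb Z^N$.

*Proof.* By a translation we may take $\xi=0$. For any $y\in\mathbb Q[X]^N$, the vector $y(k!)-y(0)$ is integral for large $k$. This gives (i).

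For (ii), clear denominators and replace each strict inequality $\ell>0$ by $\ell\ge1$. An integer system $By\le e$ which has an integer solution has one whose components are, in absolute value, at most $N+1$ times the largest absolute value of a subdeterminant of $[B\ e]$ [17, Theorem 17.1]. So, for a suitable integer $C$, adding the constraints $|y_i|\le CX^{(N+1)\Delta}$ does not affect integer solvability at positive integers $X$.

By [3, Theorem 1.15, Property 3], for a linear system with coefficients in $\mathbb Z[X]$ one can select an integer solution, whenever one exists, so that the selection is polynomial in $X$ on each residue class of some modulus, for large $X$. Let $y$ be the polynomial for the class of $0$. Then $y(k!)$ is an integer solution of the enlarged system for infinitely many $k$. Polynomials have eventually constant sign, so $y$ is an eventual solution. The added constraints bound its degree. Finally $y(0)$ is integral, because $y(k!)-y(0)$ is. ∎

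**Lemma 2 (Perturbation)**

Let $V$ and $W$ be matrices with $N$ rows and entries in $\mathbb Q(t)$, having no poles on a compact interval $I$. All but finitely many rational $\alpha\in I$ have the following property. Suppose that

$$V(\alpha)\lambda+W(\alpha)\mu\in\mathbb Z^N,$$

where $\lambda,\mu$ are positive rational vectors and the components of $\lambda$ are at most $1$. Then there are rationals $\alpha_k\ne\alpha$ and positive rational vectors $\lambda^{(k)},\mu^{(k)}$ such that

$$\alpha_k\to\alpha,\qquad \lambda^{(k)}\to\lambda,\qquad V(\alpha_k)\lambda^{(k)}+W(\alpha_k)\mu^{(k)}\in\mathbb Z^N .$$

*Proof.* Positivity of $\lambda^{(k)}$ is automatic for large $k$. Positivity of $\mu^{(k)}$ can be arranged by adding to its components a large common denominator of the entries of $W(\alpha_k)$. Hence only the column space of $W$ matters. After excluding finitely many $\alpha$, we may assume that $W$ has polynomial entries.

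*Step 1: choice of a basis.* Put $R_+=\mathbb Q[t]$ and $R_-=\mathbb Q[1/t]$. Let $L\subseteq E\subseteq\mathbb Q(t)^N$ be the column spaces of $W$ and $[V\ W]$, and let $E_\pm=E\cap R_\pm^N$. The quotient $R_\pm^N/E_\pm$ is finitely generated and torsion-free over a principal ideal domain, so $E_\pm$ is a direct summand of $R_\pm^N$.

The images $M_\pm$ of $E_\pm$ in $E/L$ are free $R_\pm$-modules spanning $E/L$. They generate the same $\mathbb Q[t,1/t]$-module, namely the image of $E\cap\mathbb Q[t,1/t]^N$.

The splitting theorem of Birkhoff and Grothendieck (see [9] for an arbitrary field) states that a matrix invertible over $\mathbb Q[t,1/t]$ is a product $U_+\operatorname{diag}(t^{d_i})\,U_-$, with $U_\pm$ invertible over $R_\pm$ and $d_i\in\mathbb Z$. Therefore $M_+$ has a basis $(e_i)$ such that $(t^{d_i}e_i)$ is a basis of $M_-$.

Let $P_i\in E_+$ represent $e_i$, and let $\pi_i:E\to\mathbb Q(t)$ give the coefficient of $e_i$ modulo $L$.

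- Since $\pi_i(E_+)\subseteq R_+$ and $E_+$ is a direct summand, $\pi_i$ is the restriction to $E$ of a row vector $\varphi_i$ over $R_+$.
- If $d_i<0$, then $t\pi_i(E_-)\subseteq R_-$. So $t\pi_i$ is the restriction of a row vector $\psi_i$ over $R_-$.
- If $d_i\ge0$, then $e_i\in M_-$. So $e_i$ also has a representative $P_i^-\in E_-$.

The columns of $V$ span $E/L$. Hence there are a matrix $C$ and vectors $a_j,c_i$ over $\mathbb Q(t)$ with

$$\varphi_iW=0,\qquad V=\sum_iP_i\varphi_iV+WC, \tag{1}$$

$$\varphi_iVa_i=1,\qquad \varphi_iVa_j=0\quad(i\ne j), \tag{2}$$

$$\psi_iW=0,\qquad \psi_iV=t\varphi_iV\quad(d_i<0), \tag{3}$$

$$P_i-P_i^-=Wc_i\quad(d_i\ge0). \tag{4}$$

Exclude $\alpha=0$ and the poles of $C$, $a_j$ and $c_i$.

*Step 2: the coordinates with $d_i<0$ vanish.* Write $\alpha=r/s$ in lowest terms, and put

$$z=V(\alpha)\lambda+W(\alpha)\mu,\qquad n_i=\varphi_i(\alpha)z=\varphi_i(\alpha)V(\alpha)\lambda .$$

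The last expression is bounded by a constant independent of $\alpha$, $\lambda$ and $\mu$.

Let $\omega$ be a common denominator of the coefficients of all $\varphi_i$ and $\psi_i$, and let $l$ bound their degrees in $t$ and $1/t$. If $d_i<0$, then $\alpha n_i=\psi_i(\alpha)z$ by (3). As $z$ is integral,

$$s^{l}\omega n_i\in\mathbb Z,\qquad r^{l+1}\omega n_i\in s\mathbb Z .$$

Since $r$ and $s$ are coprime, $\omega n_i$ is an integer divisible by $s$. So $n_i=0$ once $s$ exceeds a constant. This excludes only finitely many $\alpha\in I$.

*Step 3: integer points at neighbouring fractions.* Let $\nu=C(\alpha)\lambda+\mu$, and define

$$Z^+=\sum_{d_i\ge0}n_iP_i+W\nu\in R_+^N,\qquad Z^-=\sum_{d_i\ge0}n_iP_i^-\in R_-^N .$$

By (1) and Step 2, $Z^+(\alpha)=z$. Let $M$ be a positive common denominator of the coefficients of $Z^+$, of $Z^-$, and of $Z^+(\alpha+u)$ as a polynomial in $u$. For large $k$ put

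$$\alpha_k=\alpha+\frac{M}{1+kM},$$

and let $m_\pm$ be the least common denominator of the components of $Z^\pm(\alpha_k)$.

Expanding $Z^+$ about $\alpha$ shows that $m_+$ divides a power of $1+kM$. So a prime dividing $m_+$ does not divide $M$, and must therefore divide the denominator of $\alpha_k$. It then does not divide the denominator of $1/\alpha_k$, and so does not divide $m_-$.

Hence there are integers $u_\pm$ with $u_+m_++u_-m_-=1$. The vector

$$z_k=u_+m_+Z^+(\alpha_k)+u_-m_-Z^-(\alpha_k)$$

is integral. By (4), it is congruent to $\sum_in_iP_i(\alpha_k)$ modulo the column space of $W(\alpha_k)$. Now put

$$\lambda^{(k)}=\lambda+\sum_j\bigl(n_j-\varphi_j(\alpha_k)V(\alpha_k)\lambda\bigr)a_j(\alpha_k).$$

Then $\lambda^{(k)}\to\lambda$, and (2) gives $\varphi_i(\alpha_k)V(\alpha_k)\lambda^{(k)}=n_i$ for every $i$. By (1), $z_k-V(\alpha_k)\lambda^{(k)}=W(\alpha_k)\mu^{(k)}$ for some rational $\mu^{(k)}$. ∎

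**Lemma 3 (Rules near a transcendental slope)**

Consider a rule whose input is a pair $(p,q)$ of positive integers, and let $\tau>0$ be transcendental. There are an open interval $I$ containing $\tau$, a path through the rule, and for each quantity computed on this path a function $\Phi\in\mathbb Q(\alpha,X)$, with the following property. For every rational $\alpha\in I$ and all large $k$ (depending on $\alpha$), the input $(\alpha k!,k!)$ follows this path, and the quantity equals $\Phi(\alpha,k!)$.

*Proof.* We follow the rule step by step, shrinking $I$ as needed. The leading coefficient in $X$ of a nonzero element of $\mathbb Q[\alpha,X]$ does not vanish at $\tau$. So the sign of any $\Phi$ for large $X$ is the same for all $\alpha$ near $\tau$. This settles branching and arithmetic steps.

For a rounding step, long division gives

$$\Phi=X\Phi_1(\alpha,X)+\Phi_0(\alpha)+\Phi_2(\alpha,X), \tag{5}$$

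where $\Phi_1\in\mathbb Q(\alpha)[X]$ and $\Phi_2\to0$ as $X\to\infty$. The first term is an integer at $X=k!$ for large $k$.

If $\Phi_0$ is not a constant integer, then $\Phi_0(\tau)\notin\mathbb Z$, and $\lfloor\Phi_0+\Phi_2\rfloor=\lfloor\Phi_0(\tau)\rfloor$ for $\alpha$ near $\tau$ and large $X$. Otherwise $\lfloor\Phi_0+\Phi_2\rfloor$ is $\Phi_0$ or $\Phi_0-1$, according to the eventual sign of $\Phi_2$. In both cases $\lfloor\Phi\rfloor$ is $X\Phi_1$ plus a constant. ∎

We shall identify a polynomial vector $y=y_0+y_1X+\dots+y_DX^D$ with its list of coefficients $Y$. Suppose finitely many affine functions of $y$ are given, with coefficients polynomial in $X$. Substituting $y$ turns each of them into a polynomial in $X$ whose coefficients are affine in $Y$. The list of the signs of all these coefficients is the *type* of $Y$. For fixed $D$ there are finitely many types, and the type determines the degree and eventual sign of each function.

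The real vectors of one type form a set $T$ defined by linear equations and strict inequalities. If $T$ is nonempty, it is the relative interior of a polyhedron. Linear maps preserve relative interiors [16, Theorem 6.6], so the theorem of Minkowski and Weyl gives

$$T=\Bigl\{\sum_i\lambda_iv_i+\sum_j\mu_jw_j:\ \lambda_i>0,\ \sum_i\lambda_i=1,\ \mu_j>0\Bigr\}. \tag{6}$$

The $v_i$ and $w_j$ can be taken over the field generated by the coefficients defining $T$. If they are rational, every rational point of $T$ has such a representation with rational $\lambda,\mu$.

**Theorem 1 (No dual in two variables)**

No rule is a dual for the family

$$\text{(P2)}\qquad \text{Maximise } qx_2-(p+1)x_1\quad\text{subject to } qx_2-px_1\le-1,\ \ x_1\le q,\ \ x\ge0,\ \ x\in\mathbb Z^2,$$

where $p,q$ range over the positive integers.

*Proof.* *Step 1: the primal value.* Let $\alpha=r/s>0$ be in lowest terms with $s\ge2$. Let $\rho\in\{1,\dots,s-1\}$ satisfy $r\rho\equiv1\pmod s$. Take $(p,q)=(Kr,Ks)$ with an integer $K\ge s$.

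The negative of the objective is $K(rx_1-sx_2)+x_1$, where $rx_1-sx_2\ge1$. When $rx_1-sx_2=1$, its least value is $K+\rho$. Otherwise it is at least $2K>K+\rho$. So the optimal value is $-(q/s+\rho)$.

Fix a transcendental $\tau>0$. As $\alpha\to\tau$ we have $s\to\infty$. Also $\rho\to\infty$, because $\alpha$ differs by $1/(s\rho)$ from a fraction with denominator $\rho$, and $\tau$ is irrational.

*Step 2: normalising the dual.* Suppose that a dual exists. Apply Lemma 3, with $I$ containing no integer, and consider only inputs $(p,q)=(\alpha X,X)$ with $\alpha\in I$ rational, $X=k!$ and $k$ large. The coefficients of (D1) are then fixed rational functions of $(p,q)$. Multiplying by squares of common denominators, we may take them in $\mathbb Z[p,q]$.

The continuous variables can be removed. Fix the integer components of an optimal solution. The optimal choices of the other components form a nonempty face of a polyhedron. By Cramer's rule, this face contains a point whose denominators divide a nonzero subdeterminant of $B$.

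Let $\Pi(p,q)$ be the product of the subdeterminants of $B$ which are nonzero as polynomials. After shrinking $I$, it does not vanish on our inputs. So we may replace each continuous variable by an integer variable divided by $\Pi$, and clear denominators again.

We now have a system $\Sigma$ in $N$ integer unknowns and an objective $g=-\gamma/\delta$, where $\gamma,\delta$ are affine in $y$ and all coefficients lie in $\mathbb Q[\alpha,X]$. On our inputs every integer solution satisfies

$$\delta>0,\qquad \gamma\le(X/s+\rho)\,\delta, \tag{7}$$

and some integer solution gives equality in the second relation.

*Step 3: passing to polynomial solutions.* Call $Y$ *admissible at $\alpha$* if it is a rational eventual solution of $\Sigma$ with $y_0\in\mathbb Z^N$. By Lemma 1(i), an admissible $Y$ satisfies (7) for all large $X$.

Apply Lemma 1(ii) to $\Sigma$ together with $\delta>0$ and $\gamma=(X/s+\rho)\delta$. For each rational $\alpha\in I$ it gives an admissible $Y$ for which this equation holds identically in $X$. Its degree is at most a number $D$ independent of $\alpha$.

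Choose rationals $\alpha_n\to\tau$, with associated numbers $s_n,\rho_n$, and such vectors $Y_n$. Passing to a subsequence, we may assume that all $Y_n$ have the same type with respect to the constraints, $\gamma$ and $\delta$. Let $T(\alpha)$ be the set of real vectors having this type at $\alpha$.

For this type $\delta$ has some degree $h$, and $\gamma$ has degree $h+1$. Write

$$\gamma=GX^{h+1}+G'X^h+\cdots,\qquad \delta=HX^h+H'X^{h-1}+\cdots,$$

with $H'=0$ if $h=0$. The functions $G,G',H,H'$ are affine in $Y$ with coefficients in $\mathbb Q[\alpha]$, and $G,H>0$ on $T(\alpha)$. By (7), every admissible $Y\in T(\alpha)$ satisfies

$$G\le H/s, \tag{8}$$

$$G'-H'/s\le\rho H\quad\text{whenever } G=H/s. \tag{9}$$

For $Y_n$, both are equalities.

By Tarski's elimination theorem, a first-order statement about a real number $\alpha$, with rational coefficients, defines a finite union of points and intervals with algebraic end points. Its truth value is therefore constant near $\tau$. In particular $T(\tau)$ is nonempty, and it has a representation (6) over $\mathbb Q(\tau)$.

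Regard the $v_i,w_j$ as rational functions of $\alpha$. By the same principle, (6) represents $T(\alpha)$ throughout a compact interval $I'\subset I$ which has $\tau$ in its interior and contains no poles.

*Step 4: the unbounded directions.* Write $G(w_j)$ for the value of the linear part of $G$ at $w_j$, and similarly for $G',H,H'$. These are rational functions of $\alpha$. Since $G$ and $H$ are positive on $T(\alpha)$, the numbers $H(v_i)$, $G(w_j)$ and $H(w_j)$ are nonnegative on $I'$.

If $m$ is a positive common denominator of $w_j(\alpha_n)$, then $Y_n+mw_j(\alpha_n)$ is admissible and lies in $T(\alpha_n)$. Hence (8) gives

$$0\le G(w_j)\le H(w_j)/s_n\quad\text{at }\alpha_n .$$

So $G(w_j)$ vanishes at $\tau$, and therefore vanishes identically.

Let $J_0$ be the set of $j$ for which $H(w_j)$ also vanishes identically, and let $J_1$ be the set of the other indices. Shrinking $I'$, we have $H(w_j)\ge\kappa>0$ on $I'$ for $j\in J_1$. For $j\in J_0$, adding $mw_j$ to $Y_n$ changes neither $G$ nor $H$, so (9) gives

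$$G'(w_j)-H'(w_j)/s_n\le0\quad\text{at }\alpha_n. \tag{10}$$

Represent $Y_n$ as in (6) with rational $\lambda,\mu$. For $j\in J_1$ we have $\mu_j\le H(Y_n)/\kappa$. The values of $G'$ and $H'$ at all the $v_i,w_j$ are bounded on $I'$. Using (10) for the terms with $j\in J_0$, we obtain

$$\rho_nH(Y_n)=G'(Y_n)-H'(Y_n)/s_n\le C\bigl(1+H(Y_n)\bigr),$$

with $C$ independent of $n$. Since $\rho_n\to\infty$, it follows that $H(Y_n)\to0$. Thus $\mu_j\le1$ for all $j\in J_1$ when $n$ is large.

*Step 5: the contradiction.* Let a superscript $0$ denote the block corresponding to $y_0$. Let $V$ have the columns $(v_i^0,1)$ for all $i$ and $(w_j^0,0)$ for $j\in J_1$. Let $W$ have the columns $(w_j^0,0)$ for $j\in J_0$.

Fix a large $n$ and apply Lemma 2 on $I'$ at $\alpha_n$. It gives rationals $\alpha'_k\to\alpha_n$, different from $\alpha_n$, together with new positive coefficients for the $v_i$ and $w_j$. The new sum $\sum_i\lambda_i$ is an integer tending to $1$, so it equals $1$ for large $k$. The new coefficients therefore define admissible vectors $Y'_k\in T(\alpha'_k)$.

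The coefficients of the $v_i$, and of the $w_j$ with $j\in J_1$, converge to those of $Y_n$. The other directions affect neither $G$ nor $H$. Hence

$$G(Y'_k)\to G(Y_n)>0,\qquad H(Y'_k)\to H(Y_n).$$

But the denominators of the $\alpha'_k$ tend to infinity, so (8) forces $G(Y'_k)\to0$. This is a contradiction. ∎

**Note 1.** Theorem 1 remains true if we ask only that the infimum in (D1) equal the primal value.

By Meyer's theorem [14], the convex hull of the feasible solutions is the convex hull of finitely many of them plus the cone $\{By\le0\}$. A finite infimum which is not attained is therefore the ratio of the linear parts of the numerator and denominator of $g$ at a generator of this cone. The generators can be chosen with components $0$, $\pm1$ or $\pm$ subdeterminants of $B$. On the inputs of Lemma 3, such an infimum is thus a value of one of finitely many rational functions $\Phi(\alpha,X)$.

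The terms $\Phi_0(\alpha)$ in (5) are bounded near $\tau$, whereas $\rho\to\infty$. So for rational $\alpha$ close to $\tau$, the equation $\Phi(\alpha,k!)=-(k!/s+\rho)$ holds for only finitely many $k$. The infimum is therefore attained on all the inputs needed in the proof.

## 3. Theorem of the alternative

Farkas' lemma says that $Ax\le b$ has no real solution if and only if the system $A^ty=0$, $y\ge0$, $b^ty<0$ is solvable. Kronecker's theorem says that $Ax=b$ has no integer solution if and only if some $y$ makes $A^ty$ integral and $b^ty$ non-integral (see [17] for both).

In each case the alternative is a system of weak and strict linear inequalities in real and integer unknowns, written down by a rule without rounding. We now consider rules with such systems at their exits.

**Theorem 2 (No alternative system in three variables)**

For positive integers $p,q$, consider the bounded system

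$$\text{(S1)}\qquad 1\le px_1-qx_2\le p-qx_3-1,\quad p-qx_3\le q,\quad x_1\le q,\quad x\ge0,\quad x\in\mathbb Z^3 .$$

No rule without rounding produces, for all $p,q$, a mixed-integer system of weak and strict linear inequalities which is solvable exactly when (S1) is not.

*Proof.* Let $\bar p\in\{1,\dots,q\}$ be congruent to $p$ modulo $q$. The largest permitted value of $p-qx_3$ is $\bar p$, and the least permitted value of $px_1-qx_2$ is $\gcd(p,q)$. So (S1) is unsolvable exactly when $\bar p=\gcd(p,q)$, that is, when $\bar p$ divides $q$. Equivalently, $p/q$ belongs to

$$U=\{\,j+1/s:\ j,s\in\mathbb Z,\ j\ge0,\ s\ge1\,\}.$$

Suppose that a rule exists. Fourier–Motzkin elimination uses boundedly many arithmetic operations and sign tests, so we may assume that all the unknowns are integers. Clear denominators, and attach to each exit the polynomial sign conditions which lead to it. This gives a finite list of systems with coefficients in $\mathbb Z[p,q]$, such that $p/q\in U$ if and only if one of them has an integer solution. We may assume that each has $N$ unknowns.

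*Step 1: removing the scale of the data.* Put $p=\beta X$ and $q=X$. By Lemma 1 with $\xi=0$, a positive rational $\beta$ lies in $U$ if and only if one of the systems has an eventual solution $y_0+\dots+y_DX^D$ with $y_0\in\mathbb Z^N$. Here $D$ does not depend on $\beta$.

Divide the eventual solutions into types. For each type, eliminate the rational unknowns $y_1,\dots,y_D$ by the Fourier–Motzkin method. This involves the signs of finitely many rational functions of $\beta$, and these signs are constant for large $\beta$.

We obtain a finite list of systems $\Sigma'$ in $N$ unknowns with coefficients in $\mathbb Q[\beta]$. A sufficiently large rational $\beta$ lies in $U$ if and only if one of them has an integer solution.

*Step 2: removing the integer part.* For rational $\xi\in(0,1)$, we have $\xi+k!\in U$ if and only if $1/\xi$ is an integer. Apply Lemma 1 again, with $\beta$ in place of $X$. There is a number $D'$, independent of $\xi$, such that

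$$1/\xi\in\mathbb Z\iff\text{some }\Sigma'\text{ has an eventual solution } y \text{ with }\deg y\le D'\text{ and } y(\xi)\in\mathbb Z^N. \tag{11}$$

These eventual solutions fall into finitely many types, and the types do not involve $\xi$. Hence one type, with set $T$, contains for infinitely many $s$ a rational vector with $y(1/s)\in\mathbb Z^N$.

*Step 3: the contradiction.* Represent $T$ as in (6) over $\mathbb Q$, and read the $v_i,w_j$ as polynomial vectors. Let $V(t)$ have the columns $(v_i(t),1)$, and let $W(t)$ have the columns $(w_j(t),0)$.

Apply Lemma 2 on $[0,1]$ at one of these points $1/s$, with $s$ large. As in Theorem 1, the new coefficients of the $v_i$ eventually sum to $1$. We obtain rationals $\xi_k\to1/s$, different from $1/s$, and rational members of $T$ whose values at $\xi_k$ are integral. By (11), $1/\xi_k$ is an integer for all large $k$. This is impossible, since $1/\xi_k\to s$ and $1/\xi_k\ne s$. ∎

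**Corollary 1.** Allow the objective of (D1) to be the maximum of finitely many ratios of affine functions, with denominators positive at feasible solutions, as in generalised fractional programming. Even then, no rule without rounding is a dual for all bounded integer linear programs with three nonnegative variables and four constraints.

*Proof.* Maximise $(p-qx_3)-(px_1-qx_2)$ over nonnegative integers subject to

$$px_1-qx_2\ge1,\qquad p-qx_3\le q,\qquad x_1\le q,\qquad x_3\le p .$$

The optimal value is $\bar p-\gcd(p,q)$, which is nonpositive exactly when (S1) is unsolvable. The constraints of a dual, together with the conditions that all its numerators be nonpositive, would contradict Theorem 2. ∎

## 4. Some remarks

**Remark 1.** Suppose that the data are integers, that $A$ is totally unimodular, and that the assumptions of [18] hold. The continuous problem then has an integer optimal vertex $\bar x$. The dual solution constructed in [18, Theorem 2] is $(\bar x,\bar v)$, where $\bar v$ is any optimal multiplier vector for the linear objective

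$$(d^t\bar x+d_0)\,c-(c^t\bar x+c_0)\,d .$$

This vector is integral, so $\bar v$ can be chosen integral. Thus Seshan's dual, with integer variables, is exact for this class. Theorem 1 shows that no rule extends this to all $2\times2$ integer matrices.

**Remark 2.** The number of variables in Theorem 1 is the least possible. With one variable and a fixed number of constraints, a rule can find the smallest and largest feasible integers by rounding. It can then compare the two values of $f$ and write the larger as a constant dual objective.

**Remark 3.** The number of parameters in Theorem 2 is also the least possible. For a system whose coefficients are polynomials in one positive integer, the parameter values giving unsolvability form an eventually periodic set [3, Theorem 1.15, Property 1]. Such a set is described by finitely many sign tests and one fixed integer linear system.

**Remark 4.** Two questions are not settled here. One is whether Theorem 2 holds for systems in two unknowns. The other is whether some system of fixed dimension has no alternative even when rounding is allowed in forming the coefficients. The system (S1) does not answer this, since with rounding a rule can test whether $\bar p$ divides $q$.

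## 5. Numerical example

Take $p=30$ and $q=70$ in (P2).

*Primal problem*

$$\text{Maximise } 70x_2-31x_1\quad\text{subject to } 70x_2-30x_1\le-1,\ \ x_1\le70,\ \ x\ge0 .$$

Here $K=10$, $r=3$, $s=7$ and $\rho=5$. The integer optimum is $x=(5,2)$, with value $-15$. The continuous optimum is $x=(1/30,0)$, with value $-31/30$.

*Seshan's dual*

$$\text{Minimise } 70u_2-31u_1$$

$$\text{subject to } 30v_1-v_2\le31,\quad v_1\ge1,\quad 70u_2-31u_1\ge70v_2-v_1,\quad u,v\ge0 .$$

Its continuous value is $-31/30$. With integer variables its value is $-1$, attained at $u=(61,27)$, $v=(1,0)$. Weak duality survives, but there is a gap of $14$. By Theorem 1, no rule removes the gap for all $p$ and $q$.

## 6. A note on duals with a linear objective

For continuous variables, the fractional dual of [18] and the linear dual of [5] are both exact. For integer variables, the two kinds of dual differ in strength. Consider

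$$\text{(P3)}\qquad \text{Maximise } qx_2-px_1\quad\text{subject to the constraints of (P2)}.$$

Its optimal value is $-\gcd(p,q)$.

**Theorem 3 (A fractional objective can be necessary)**

The problem

$$\text{(D3)}\qquad \text{Minimise } -q/y_1\quad\text{subject to } py_1=qy_2,\ \ y_1\ge1,\ \ y\in\mathbb Z^2$$

is a dual for (P3). No rule, with or without rounding, whose objective $g$ is affine in $y$ is a dual for (P3).

*Proof.* Write $p/q=r/s$ in lowest terms. The feasible values of $y_1$ in (D3) are the positive multiples of $s$. So its optimal value is $-q/s=-\gcd(p,q)$.

Suppose that a dual with an affine objective exists. Steps 2 and 3 of the proof of Theorem 1 apply with $\rho$ replaced by $0$, and $\delta$ does not depend on $y$. As in Step 4, inequality (8) shows that every $G(w_j)$ vanishes identically.

Since $H$ does not depend on $Y$, every $H(w_j)$ also vanishes identically, and $J_1$ is empty. The growth of $\rho$ was used only to bound the coefficients indexed by $J_1$. Hence Step 5 applies unchanged and gives a contradiction. ∎
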